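# Closed-Loop Controlled Sensing with Corrupted Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker tests $M$ hypotheses over a fixed horizon by sending commands that an adversary may corrupt. Without an attack, its error probability must decay exponentially. Under attack, it must be right or raise an alarm with probability tending to one. Chang, Wang, and Bloch found the optimal exponent of deterministic open-loop policies against i.i.d. corruption. For finite alphabets, we find the optimal exponent of randomized closed-loop policies, both against i.i.d. corruption and against a causal adversary who sees past commands and observations. For every $M$, it is a limit of min-max values, with an explicit error bound. For $M=2$, it has a single-letter form and is at most three times the open-loop exponent, a factor that cannot be improved. Access to the past does not help the adversary against optimal randomized policies if they are open-loop or if $M=2$. For every $M\geq3$, it strictly lowers the closed-loop exponent in some models.**

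## I. Introduction

The Chernoff-Stein lemma and the Chernoff information describe how fast the error of a test decays with the number of samples [1]. In *controlled sensing*, the decision maker also selects the experiment behind each sample [2], [3]. At a fixed horizon, letting this selection depend on past observations does not improve the exponent for two hypotheses [4], but can improve it for three [3]. Komiyama, Tsuchiya, and Honda [5] characterized optimal adaptive exponents in best arm identification as limits of batched optimization problems. Vijayan [6] recast these problems as games for simple hypotheses and connected them to Blackwell approachability.

Several works allow an adversary to influence the samples. Adaptivity of the adversary leaves the Stein exponent between two convex sets of distributions unchanged [7]. The same holds for channels whose inputs are secretly randomized [8]. Adaptivity of the tester can help between non-convex sets of channels [9].

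Our starting point is the model of Chang, Wang, and Bloch [10], in which the adversary shifts the commands. As in keyless authentication [11], [12], the decision maker may report an attack instead of naming a hypothesis. Theorem 2 of [10] gives the optimal exponent when the commands are fixed in advance and the shifts are i.i.d. An adversary with access to the observations is left there as an open problem.

We remove both restrictions, for finite alphabets and a decision maker with private randomness.

- For every number $M$ of hypotheses, we characterize the closed-loop exponent against either adversary as a limit of game values (Theorem 2).
- For $M=2$, we evaluate the limit in single-letter form (Theorem 3). In contrast to [4], feedback helps, by a factor that can approach but not exceed 3 (Corollary 5).
- The observing adversary is no stronger than the i.i.d. one for $M=2$ or for open-loop control (Theorems 3 and 4). It can be strictly stronger for closed-loop control with $M\geq3$ (Theorem 6).

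Our game extends that of [5], [6], and we claim nothing new in the absence of an adversary. The new ingredient is a discontinuous, path-dependent term that records which attacks could explain the data. We handle it by adapting Blackwell's projection argument [13] and the guide method of Krasovskii and Subbotin [14].

Section II fixes notation, and Section III states the model and the results. Sections IV and V contain the achievability and converse proofs. Section VI constructs the examples that establish the sharp factor and the strict separation.

## II. Notation

Logarithms are natural and $\min\emptyset=\infty$. For finite sets $\mathcal A$ and $\mathcal Y$, we write $\mathcal P_{\mathcal A}$ for the distributions on $\mathcal A$ and $\mathcal P_{\mathcal Y|\mathcal A}$ for the kernels from $\mathcal A$ to $\mathcal Y$. The point mass at $a$ is $\mathbf 1_a$, and $|V-V'|_\infty$ is the largest entrywise difference of two kernels. We set $D(V\|P|Q)\triangleq\sum_aQ(a)D(V(\cdot|a)\|P(\cdot|a))$. Given kernels $P^0,P^1$ and $s\in[0,1]$, let

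$$c_a(s)\triangleq-\log\sum_{y:\,P^0(y|a)P^1(y|a)>0}P^0(y|a)^{1-s}P^1(y|a)^s,\tag{1}$$

and $C(P^0\|P^1|Q)\triangleq\max_s\sum_aQ(a)c_a(s)$, with $0\cdot\infty=0$.

By the *minimax theorem* we mean that a continuous concave-convex function on a product of nonempty compact convex Euclidean sets has a saddle point [15].

## III. Problem Formulation and Main Results

Let $\Theta$ be a set of $M\geq2$ hypotheses, $\mathcal A$ a finite group of commands, and $\mathcal Y$ a finite observation alphabet. Under hypothesis $\theta$ and without attack, the command $A_t$ produces $Y_t\sim P^\theta(\cdot|A_t)$. The kernels $P^\theta$ may have zero entries.

A *closed-loop policy* draws $A_t$ from a distribution that depends on $(A^{t-1},Y^{t-1})$. After $n$ steps, it draws a decision $\hat\theta\in\Theta\cup\{-1\}$ from a distribution that depends on $(A^n,Y^n)$, where $-1$ is the alarm. The policy is *open-loop* if the distribution of $A_t$ depends only on $A^{t-1}$.

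The adversary knows $\theta$ and the policy. It replaces $P^\theta$ at time $t$ by a kernel $U_t$ from a compact convex set $\mathcal L_\theta\ni P^\theta$. A *memoryless* adversary uses one fixed kernel throughout. A *causal* adversary chooses $U_t$ as a function of $(A^{t-1},Y^{t-1})$. The *shift model* of [10] is

$$\mathcal L_\theta=\{P^\theta\circ P_W:P_W\in\mathcal P_{\mathcal A}\},\qquad (P^\theta\circ P_W)(y|a)\triangleq\sum_wP_W(w)P^\theta(y|a+w).\tag{2}$$

Unless (2) is specified, our results hold for arbitrary such sets $\mathcal L_\theta$. In particular, they cover an adversary who also reads the current command. In that case, $\mathcal L_\theta$ consists of the kernels whose rows lie in the convex hull of the rows of $P^\theta$.

Writing $\mathbb P_\theta$ for the law without attack and $\mathbb P_{\theta,U}$ for the law under attack $U$, let

$$P^n_{E,0}\triangleq\max_\theta\mathbb P_\theta(\hat\theta\neq\theta),\qquad P^n_{E,-1}\triangleq\max_\theta\sup_U\mathbb P_{\theta,U}(\hat\theta\notin\{\theta,-1\}).$$

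**Definition 1** (Achievability)**.** *An exponent $\gamma$ is achievable if some sequence of policies has $\liminf_n-\frac1n\log P^n_{E,0}\geq\gamma$ and $P^n_{E,-1}\to0$. The suprema of achievable exponents are denoted $\gamma^{\rm ol}_{\rm m},\gamma^{\rm ol}_{\rm c},\gamma^{\rm cl}_{\rm m},\gamma^{\rm cl}_{\rm c}$, for open- or closed-loop policies and memoryless or causal adversaries.*

Clearly $\gamma_{\rm c}\leq\gamma_{\rm m}$ for either class of policies. For the shift model, a memoryless adversary, and deterministic open-loop policies, [10, Theorem 2] states that the optimal exponent is

$$\gamma^*\triangleq\sup_Q\min_{\theta\neq\theta'}\min\Big\{\min_{V\in\mathcal L_\theta}D(V\|P^{\theta'}|Q),\ C(P^\theta\|P^{\theta'}|Q)\Big\}.\tag{3}$$

**Remark 1.** *In [10], the error under attack only has to vanish for each $P_W$ separately. Our converses for the memoryless adversary use finitely many attack kernels, chosen independently of $n$. The results therefore hold under either convention.*

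We now define a game between the decision maker and Nature. Let $\mathcal N_\theta$ be the compact convex set of kernels that vanish wherever $P^\theta$ does, and set

$$d_\theta(Q,V)\triangleq\begin{cases}D(V\|P^\theta|Q)&\text{if }V\in\mathcal N_\theta,\\ \infty&\text{otherwise.}\end{cases}\tag{4}$$

On $\mathcal P_{\mathcal A}\times\mathcal N_\theta$, this function is continuous, affine in $Q$, and convex in $V$. It is bounded there by $B$, the largest value of $-\log P^\theta(y|a)$ over all positive entries of all the kernels $P^\theta$.

Let $\mathcal S^k_\theta$ be $\mathcal L_\theta^k$ for the causal adversary, and $\{(V,\dots,V):V\in\mathcal L_\theta\}$ for the memoryless one. For sequences $Q^k$ of distributions and $V^k$ of kernels, define

$$z_\theta\triangleq\frac1k\sum_{j=1}^kd_\theta(Q_j,V_j),\qquad F(V^k)\triangleq\{\theta:V^k\in\mathcal S_\theta^k\},$$

$$\Phi(Q^k,V^k)\triangleq\min\Big\{\min_{\theta\neq\theta'}\max(z_\theta,z_{\theta'}),\ \min_{\theta\in F(V^k)}\min_{\theta'\neq\theta}z_{\theta'}\Big\},\tag{5}$$

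$$\Gamma_k\triangleq\inf_{V_1}\sup_{Q_1}\cdots\inf_{V_k}\sup_{Q_k}\Phi(Q^k,V^k).\tag{6}$$

Nature's moves $V_j$ range over all of $\mathcal P_{\mathcal Y|\mathcal A}$.

**Theorem 2.** *For either adversary, with the corresponding sets $\mathcal S_\theta^k$, and for every $k\geq1$,*

$$\Gamma_k-\Delta_k\leq\gamma^{\rm cl}\leq\Gamma_k,\qquad\Delta_k\triangleq\frac{B\sqrt M(\sqrt k+2M+1)}k.\tag{7}$$

*In particular, $\gamma^{\rm cl}=\lim_k\Gamma_k=\inf_k\Gamma_k$.*

For $\Theta=\{0,1\}$, let $c\triangleq\max_ac_a$, and let $\hat c$ be its least concave majorant on $[0,1]$. Either $c$ is finite and continuous, or $c\equiv\hat c\equiv\infty$. For $0<s<1$, put $d_s\triangleq(1-s)d_0+sd_1$ and

$$G_\theta(s)\triangleq\inf_{V\in\mathcal L_\theta}\max_Q\min\{d_{1-\theta}(Q,V),d_s(Q,V)\},$$

$$G_\cap\triangleq\inf_{V\in\mathcal L_0\cap\mathcal L_1}\max_Q\min\{d_0(Q,V),d_1(Q,V)\}.$$

**Theorem 3.** *If $\Theta=\{0,1\}$, then*

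$$\gamma^{\rm cl}_{\rm m}=\gamma^{\rm cl}_{\rm c}=\min\{G_\cap,E_0,E_1\},\qquad E_\theta\triangleq\sup_{0<s<1}\min\{\hat c(s),G_\theta(s)\}.\tag{8}$$

**Theorem 4.** *For every $M$, $\gamma^{\rm ol}_{\rm m}=\gamma^{\rm ol}_{\rm c}=\gamma^*$.*

**Corollary 5.** *If $M=2$, then $\gamma^*\leq\gamma^{\rm cl}\leq3\gamma^*$. The constant 3 cannot be lowered, even in the shift model.*

**Theorem 6.** *For every $M\geq3$, there is a shift model with $\gamma^{\rm cl}_{\rm c}<\gamma^{\rm cl}_{\rm m}$.*

**Remark 2.** *As in [8], randomization matters. In Table II of [10], where $\gamma^*>0$, the values $(P^\theta(0|0),P^\theta(0|1))$ are $(0.9,0.3)$ for $\theta=0$ and $(0.9,0.2)$ for $\theta=1$. A causal adversary can predict the commands of a deterministic policy. By flipping each command 1 with probability $1/7$, it turns $P^1$ into $P^0$ and forces $P^n_{E,0}+P^n_{E,-1}\geq1$. Sending the commands in random order restores $\gamma^*$.*

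The payoff (5) has the following interpretation. Split the horizon into $k$ blocks with command types $Q_j$ and empirical kernels $V_j$. Without attack, such data have probability about $e^{-nz_\theta}$ under $\theta$. A policy with exponent $\gamma$ must therefore answer $\theta$ whenever $z_\theta<\gamma$. The first term of (5) prevents two such obligations from arising together. The second prevents an obligation to answer $\theta'$ on data that are typical for an attack under $\theta$.

In (8), while an attack under hypothesis 0 remains plausible, the decision maker must collect evidence $d_1$ against hypothesis 1. It must also keep $d_s$ large enough to finish an ordinary test if the data stop resembling an attack. The parameter $s$ couples these two tasks.

We use three facts proved in Appendix A. For $\Theta=\{0,1\}$, $V\in\mathcal N_0\cap\mathcal N_1$, and $s\in[0,1]$,

$$(1-s)d_0(\mathbf 1_a,V)+sd_1(\mathbf 1_a,V)\geq c_a(s).\tag{9}$$

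If $\ell$ is affine and $\ell\geq c$ on $[0,1]$, then some kernel $R$ satisfies

$$d_0(Q,R)\leq\ell(0)\quad\text{and}\quad d_1(Q,R)\leq\ell(1)\qquad\text{for all }Q.\tag{10}$$

Finally, for every $M$, with $k=1$ in (5),

$$\gamma^*=\sup_Q\inf_V\Phi(Q,V).\tag{11}$$

The upper bound in Corollary 5 is derived in Appendix C.

## IV. Achievability Proofs of Theorems 2–4

A policy has to choose $Q_j$ before seeing $V_j$, so we introduce

$$\underline\Gamma_k\triangleq\sup_{Q_1}\inf_{V_1}\cdots\sup_{Q_k}\inf_{V_k}\Phi(Q^k,V^k).$$

### A. The exponent $\underline\Gamma_k$ is achievable

Always raising the alarm achieves exponent zero, so fix $0<\gamma<\underline\Gamma_k$ and $\eta\in(0,1)$. Let $F_\delta(V^k)$ be the set of $\theta$ for which some $U^k\in\mathcal S^k_\theta$ has $\max_j|V_j-U_j|_\infty\leq\delta$. Define $\Phi_\delta$ and $\underline\Gamma_{k,\delta}$ by using $F_\delta$ in place of $F$. Appendix B shows that

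$$\lim_{\delta\downarrow0}\underline\Gamma_{k,\delta}=\underline\Gamma_k.\tag{12}$$

Hence there are $\delta>0$ and rules $Q_j=Q_j(V^{j-1})$ that guarantee $\Phi_\delta\geq\gamma$ for every $V^k$.

The policy uses $k$ blocks of length $m=\lfloor n/k\rfloor\geq2|\mathcal A|/\eta$ and ignores the remaining samples. Let $\hat V_j$ be the conditional type of the observations given the commands in block $j$. Before block $j$, the policy computes $Q_j=Q_j(\hat V^{j-1})$ and rounds $(1-\eta)Q_j+\eta/|\mathcal A|$ to an $m$-type $\hat Q_j$ with

$$\hat Q_j(a)\geq(1-\eta)Q_j(a)+\frac{\eta}{2|\mathcal A|}\qquad\text{for all }a.\tag{13}$$

It then sends commands of type $\hat Q_j$ in uniformly random order. At the end, it computes

$$Z_\theta\triangleq\frac1k\sum_jD(\hat V_j\|P^\theta|\hat Q_j).$$

By (13), $Z_\theta\geq(1-\eta)z_\theta(Q^k,\hat V^k)$. This includes the case $z_\theta=\infty$, because each $\hat Q_j$ has full support. With $\Lambda\triangleq(1-\eta)\gamma$, the guarantee $\Phi_\delta\geq\gamma$ implies that at most one $\theta$ has $Z_\theta<\Lambda$. The policy outputs this $\theta$ if it exists, and $-1$ otherwise.

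*Without attack.* Given the earlier blocks and the commands of block $j$, the probability under $\theta$ that $\hat V_j=V$ is at most $e^{-mD(V\|P^\theta|\hat Q_j)}$. Since $\hat Q_j$ is a function of $\hat V^{j-1}$, each value of $\hat V^k$ has probability at most $e^{-mkZ_\theta}$. Counting these values gives

$$P^n_{E,0}\leq(m+1)^{k|\mathcal A||\mathcal Y|}e^{-mk\Lambda}.$$

*Under attack.* Fix $\theta$, an attack, and a block $j$. Condition on the earlier blocks and index time within the block by $i=1,\dots,m$. Let $q_i(a)$ be the fraction of the $m-i+1$ unsent commands that equal $a$. This is the conditional probability of $A_i=a$ given the past. Since it is a sample mean without replacement, it has mean $\hat Q_j(a)$ and variance at most $1/(4(m-i+1))$.

The variables $\mathbb 1(A_i=a,Y_i=y)-q_i(a)U_i(y|a)$ are martingale differences with variance at most $1/4$. With $\bar U_j\triangleq\frac1m\sum_iU_i$, we obtain

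$$\hat Q_j(a)\,\mathbb E\big|\hat V_j(y|a)-\bar U_j(y|a)\big|\leq\frac1{2\sqrt m}+\frac1m\sum_{i=1}^m\frac1{2\sqrt{m-i+1}}\leq\frac3{2\sqrt m}.$$

For either adversary, $\bar U^k\in\mathcal S_\theta^k$, because $\mathcal L_\theta$ is convex. By (13), Markov's inequality, and a union bound,

$$\mathbb P_{\theta,U}\big(\theta\notin F_\delta(\hat V^k)\big)\leq\frac{3k|\mathcal A|^2|\mathcal Y|}{\delta\eta\sqrt m}.$$

If $\theta\in F_\delta(\hat V^k)$, then $Z_{\theta'}\geq\Lambda$ for all $\theta'\neq\theta$, so $\hat\theta\in\{\theta,-1\}$. Thus $P^n_{E,-1}\to0$.

Letting $\eta\downarrow0$ and $\gamma\uparrow\underline\Gamma_k$ gives $\gamma^{\rm cl}\geq\underline\Gamma_k$. For $k=1$ the policy is open-loop, so (11) gives $\gamma^{\rm ol}_{\rm c}\geq\gamma^*$.

### B. Exchanging the order of play

To finish the lower bound in (7), we show that $\underline\Gamma_k\geq\Gamma_k-\Delta_k$. Fix $\gamma<\Gamma_k$ and a strategy that guarantees $\Phi\geq\gamma$ in (6). Alongside the real play $(Q_j,V_j)$, in which it moves first, the decision maker runs a simulated play $(\tilde V_j,\tilde Q_j)$ of (6). It selects $\tilde V_j$ itself, and the fixed strategy supplies $\tilde Q_j$.

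Let $T(V^j)\triangleq\{\theta:V_1,\dots,V_j\in\mathcal N_\theta\}$. We keep the pair $(T,F)$ identical in the two plays. In round 1, take any $Q_1$ and set $\tilde V_1=V_1$. Thereafter, the effect of appending a kernel $V$ on $(T,F)$ depends only on $(T,F,V_1,V)$, and both sets can only shrink. The kernels that leave $(T,F)$ unchanged form the set

$$\mathcal K=\begin{cases}\{V_1\}&\text{if the adversary is memoryless and }F\neq\emptyset,\\ \bigcap_{\theta\in T}\mathcal N_\theta\cap\bigcap_{\theta\in F}\mathcal L_\theta&\text{otherwise.}\end{cases}$$

This set is compact and convex, and it contains $V_1$. Before round $j\geq2$, define the deficits

$$r_\theta\triangleq\Big(\sum_{i<j}\big[d_\theta(\tilde Q_i,\tilde V_i)-d_\theta(Q_i,V_i)\big]\Big)^+,\qquad\theta\in T.$$

Let $(Q^\circ,V^\circ)$ be a saddle point of $f\triangleq\sum_{\theta\in T}r_\theta d_\theta$ on $\mathcal P_{\mathcal A}\times\mathcal K$. The decision maker plays $Q_j=Q^\circ$ and then sees $V_j$.

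- If $V_j\in\mathcal K$, it sets $\tilde V_j=V^\circ$. Then $f(\tilde Q_j,\tilde V_j)\leq f(Q^\circ,V^\circ)\leq f(Q_j,V_j)$. The increments $g_\theta\triangleq d_\theta(\tilde Q_j,\tilde V_j)-d_\theta(Q_j,V_j)\in[-B,B]$ therefore satisfy $\langle r,g\rangle\leq0$. The new deficit vector has squared Euclidean norm at most $\|r+g\|^2\leq\|r\|^2+MB^2$.
- If $V_j\notin\mathcal K$, it sets $\tilde V_j=V_j$. The pair $(T,F)$ shrinks strictly, in the same way in both plays. Each remaining deficit grows by at most $B$, so $\|r\|$ grows by at most $B\sqrt M$.

There are at most $2M$ rounds of the second kind, and $\|r\|\leq B\sqrt M$ after round 1. Since $(\sqrt j+h)^2+1\leq(\sqrt{j+1}+h)^2$ for $h\geq0$, induction gives $\|r\|\leq B\sqrt M(\sqrt k+2M+1)$ after round $k$.

Consequently, $z_\theta\geq\tilde z_\theta-\Delta_k$ for $\theta\in T$, while $z_\theta=\infty$ for $\theta\notin T$. The two plays have the same $F$, so the real payoff is at least $\gamma-\Delta_k$. ∎

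### C. Two hypotheses

Fix $\gamma<\min\{G_\cap,E_0,E_1\}$, and choose $s_0,s_1\in(0,1)$ with $\hat c(s_\theta)>\gamma$ and $G_\theta(s_\theta)>\gamma$. By the lower bound in (7), it suffices to prove $\Gamma_k\geq\gamma$ for every $k$ in the game for the causal adversary. After seeing $V_j$, the decision maker responds as follows.

- If $F(V^j)=\{0,1\}$, it picks $Q_j$ with $d_0\geq\gamma$ and $d_1\geq\gamma$. This is possible because $G_\cap>\gamma$.
- If $F(V^j)=\{\theta\}$, it picks $Q_j$ with $d_{1-\theta}\geq\gamma$ and $d_{s_\theta}\geq\gamma$. This is possible because $G_\theta(s_\theta)>\gamma$.

Since $F(V^j)$ can only shrink, these rules cover the first $J$ rounds for some $0\leq J\leq k$. If $J=k$, then $z_{1-\theta}\geq\gamma$ for each $\theta$ in the nonempty set $F(V^k)$, and $\Phi\geq\gamma$.

If $J<k$, then $F(V^k)=\emptyset$ and $\Phi=\max(z_0,z_1)$. We may assume that all of Nature's moves lie in $\mathcal N_0\cap\mathcal N_1$, since otherwise $\Phi=\infty$. At round $J+1$, the decision maker forms

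$$x_\theta\triangleq\sum_{j\leq J}\big(d_\theta(Q_j,V_j)-\gamma\big),\qquad\ell(s)\triangleq\gamma-\frac{(1-s)x_0+sx_1}{k-J}.$$

For at least one $\theta$, the inequality $d_{s_\theta}\geq\gamma$ held in all of the first $J$ rounds. Hence $\ell(s_\theta)\leq\gamma<\hat c(s_\theta)$. An affine function that majorizes $c$ also majorizes $\hat c$, so there are $s\in[0,1]$ and $a\in\mathcal A$ with $c_a(s)>\ell(s)$. The decision maker plays $\mathbf 1_a$ in the remaining rounds. By (9),

$$k\big[(1-s)z_0+sz_1\big]\geq J\gamma+(1-s)x_0+sx_1+(k-J)c_a(s)>k\gamma.$$

Thus $\Phi\geq\gamma$, which proves $\gamma^{\rm cl}_{\rm c}\geq\min\{G_\cap,E_0,E_1\}$. ∎

## V. Converse Proofs of Theorems 2–4

### A. Change of measure

Let $n=km$, fix any policy, and let $\hat Q_j$ be the type of its commands in block $j$. Fix rules $V_j=V_j(\hat Q^{j-1})$, with $V_1$ deterministic. Let $\tilde{\mathbb P}$ be the law obtained by running the policy while drawing the observations of block $j$ from $V_j$. We claim that for all finite $\gamma$ and all $\eta>0$,

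$$\tilde{\mathbb P}\big(\Phi(\hat Q^k,V^k)<\gamma\big)\leq M\Big(P^n_{E,-1}+e^{n(\gamma+\eta)}P^n_{E,0}+\frac{\kappa}{n\eta^2}\Big),\tag{14}$$

where $\kappa$ depends only on the kernels $P^\theta$. Consider the events

$$\mathcal E_\theta\triangleq\{z_\theta<\gamma,\ \hat\theta\neq\theta\},\qquad\mathcal F_\theta\triangleq\{\theta\in F(V^k),\ \hat\theta\notin\{\theta,-1\}\}.$$

If $\Phi<\gamma$, at least one of them occurs. Indeed, if two of the $z_\theta$ are below $\gamma$, then $\hat\theta$ differs from one of the two indices. If $\theta\in F(V^k)$ and $z_{\theta'}<\gamma$ with $\theta'\neq\theta$, then $\mathcal F_\theta$ occurs when $\hat\theta=\theta'$, and $\mathcal E_{\theta'}$ occurs otherwise.

To bound $\tilde{\mathbb P}(\mathcal F_\theta)$, let the causal adversary use $V_j$ in block $j$ when $V_j\in\mathcal L_\theta$, and $P^\theta$ otherwise. Let the memoryless adversary use $V_1$ when $V_1\in\mathcal L_\theta$, and $P^\theta$ otherwise. In both cases, every trajectory with $\theta\in F(V^k)$ has the same probability under the attack as under $\tilde{\mathbb P}$. Hence $\tilde{\mathbb P}(\mathcal F_\theta)\leq P^n_{E,-1}$.

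To bound $\tilde{\mathbb P}(\mathcal E_\theta)$, for $t$ in block $j$ put $L_t\triangleq\log\frac{V_j(Y_t|A_t)}{P^\theta(Y_t|A_t)}$ if $V_j\in\mathcal N_\theta$, and $L_t\triangleq0$ otherwise. Let $\bar L_t\triangleq\tilde{\mathbb E}[L_t|A^t,Y^{t-1}]$. The martingale differences $L_t-\bar L_t$ have variance at most some constant $\kappa$, because $v\log^2v$ is bounded on $[0,1]$. By Chebyshev's inequality, $\sum_t(L_t-\bar L_t)\leq n\eta$ except with probability at most $\kappa/(n\eta^2)$.

On $\{z_\theta<\gamma\}$ we have $\sum_t\bar L_t=nz_\theta$. On the same event, the likelihood ratio of $\tilde{\mathbb P}$ to $\mathbb P_\theta$ is $\exp(\sum_tL_t)$, since the factors contributed by the policy cancel. Therefore

$$\tilde{\mathbb P}(\mathcal E_\theta)\leq e^{n(\gamma+\eta)}P^n_{E,0}+\frac\kappa{n\eta^2}.$$

Summing over $\theta$ proves (14).

*Theorem 2.* If $\gamma>\Gamma_k$, Nature has rules that force $\Phi<\gamma$ for every $\hat Q^k$, so the left side of (14) equals one. When $P^n_{E,-1}\to0$, it follows that $P^n_{E,0}\geq e^{-n(\gamma+\eta)}/(2M)$ for all large multiples $n$ of $k$. Hence $\gamma^{\rm cl}\leq\Gamma_k$. ∎

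*Theorem 4.* Let $\gamma>\gamma^*$ and $k=1$. Each function $d_\theta(\cdot,V)$ is affine or identically infinite, so the sets $\{Q:\Phi(Q,V)<\gamma\}$ are open. By (11) they cover $\mathcal P_{\mathcal A}$, and by compactness some $N$ of them suffice. For an open-loop policy, the law of $\hat Q_1$ does not depend on the observation kernel. For each $n$, one of these $N$ kernels thus makes the left side of (14) at least $1/N$. As above, $\gamma^{\rm ol}_{\rm m}\leq\gamma+\eta$, and so $\gamma^{\rm ol}_{\rm m}\leq\gamma^*$. ∎

### B. Two hypotheses

We bound $\Gamma_k$ for the memoryless adversary and apply Theorem 2. Playing a kernel in $\mathcal L_0\cap\mathcal L_1$ gives $\Gamma_1\leq G_\cap$. By symmetry, it remains to show that $\inf_k\Gamma_k\leq\gamma$ whenever $\gamma>E_0$. Let $I\triangleq\{s\in(0,1):\hat c(s)>\gamma\}$.

*Case 1: $I$ is empty.* Then $c\leq\gamma$ on $[0,1]$. Applying (10) with $\ell\equiv\gamma$ gives $\Gamma_1\leq\gamma$.

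*Case 2: $\sup I=1$.* For $s\in I$, we have $G_0(s)\leq E_0<\gamma$. Since $\min\{d_1,d_s\}\geq sd_1$, some $V\in\mathcal L_0$ has $d_1(Q,V)<\gamma/s$ for all $Q$. Hence $\Gamma_1\leq\gamma/s$, and we let $s\uparrow1$.

*Case 3: $\sigma\triangleq\sup I\in(0,1)$.* Here $\hat c$ is finite and $\hat c(\sigma)=\gamma$. Take a supporting line $\ell(s)=\gamma-b(s-\sigma)$ of $\hat c$ at $\sigma$. Since $\hat c>\gamma$ somewhere to the left of $\sigma$, we have $b>0$. By (10), some kernel $R$ satisfies

$$d_0(Q,R)\leq\gamma+\sigma b,\qquad d_1(Q,R)\leq\gamma-(1-\sigma)b\qquad\text{for all }Q.\tag{15}$$

Moreover, $\hat c(\sigma)=\gamma>E_0$ forces $G_0(\sigma)<\gamma$. Hence some $V\in\mathcal L_0$, necessarily in $\mathcal N_1$, satisfies

$$\min\{d_1(Q,V),d_\sigma(Q,V)\}<\gamma\qquad\text{for all }Q.\tag{16}$$

Nature begins by repeating $V$, and tracks $x_\theta(j)\triangleq\sum_{i\leq j}(d_\theta(Q_i,V)-\gamma)$. After the first round $j\in\{1,\dots,k\}$ in which

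$$x_1(j)>(k-j)(1-\sigma)b,\tag{17}$$

it plays $R$ in all remaining rounds. If (17) never occurs, then $0\in F(V^k)$ and $x_1(k)\leq0$, so $\Phi\leq z_1\leq\gamma$.

Otherwise, $x_1(j)>0$ at the switching round. Applying (16) to $Q=\frac1j\sum_{i\leq j}Q_i$ then gives $(1-\sigma)x_0(j)+\sigma x_1(j)<0$. Together with (17), this yields

$$x_0(j)\leq-(k-j)\sigma b.$$

Since (17) fails at $j-1$, including when $j=1$, we also have

$$x_1(j)\leq(k-j+1)(1-\sigma)b+B.$$

Adding the last $k-j$ rounds by means of (15) gives $z_0\leq\gamma$ and $z_1\leq\gamma+(b+B)/k$. Thus $\Gamma_k\leq\gamma+(b+B)/k$ for every $k$.

We conclude that $\gamma^{\rm cl}_{\rm m}\leq\min\{G_\cap,E_0,E_1\}$. With Section IV-C and $\gamma^{\rm cl}_{\rm c}\leq\gamma^{\rm cl}_{\rm m}$, this proves Theorem 3. ∎

## VI. Numerical Examples

Both examples are shift models with a parameter $\epsilon=e^{-K}$, $K\geq1$. All $O(1)$ terms are bounded uniformly in $K$, in $k$, and in the moves of the players. The first component $i$ of the executed action is observed, together with a symbol $y\in\{0,1,*\}$. A kernel that can alter $i$ therefore has $d_\theta=\infty$ for every $\theta$. The tables list entries "symbol: probability", and all remaining mass is on $*$.

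### A. Sharpness of Corollary 5

Let $\mathcal A=\mathbb Z_3\times\mathbb Z_2$, with actions $(i,u)$ and kernels as in Table I.

**TABLE I.** Law of $y$ under action $(i,u)$.

| $i$ | $\theta=0$ | $\theta=1$ |
|---|---|---|
| 0 | $u:1-\epsilon$ | $u+1:1-\epsilon$ |
| 1 | $0:1/2$ | $0:\epsilon^2$ |
| 2 | $0:\epsilon^2$ | $0:1/2$ |

Let $q_i$ be the mass that $Q$ puts on first component $i$. The shift $(0,1)$ exchanges the hypotheses when $i=0$ and has no effect otherwise. It bounds the two divergence terms in (3) by $q_1K+O(1)$ and $q_2K+O(1)$. The Chernoff term is at most $q_0K+\log2$. Hence $\gamma^*\leq K/3+O(1)$.

On the other hand, $\hat c\geq K$. A kernel in $\mathcal L_\theta$ that preserves $i$ agrees with $P^\theta$ for $i=1,2$. It follows that $G_\cap=\infty$, $G_0(s)\geq sK-O(1)$, and $G_1(s)\geq(1-s)K-O(1)$. Theorem 3 gives $\gamma^{\rm cl}\geq K-O(1)$, so $\gamma^{\rm cl}/\gamma^*\to3$ as $K\to\infty$. ∎

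A variant shows that the coupling through $s$ in (8) is needed. For $i=0$, let $y$ equal $u+\theta$ with probability $1-\epsilon^2$, and the opposite bit otherwise. Then $G_\cap$, $\sup\hat c$, $\sup G_0$, and $\sup G_1$ are all still at least $K-O(1)$. However, $\hat c(s)\leq2K(1-s)+\log2$, and the shift $(0,1)$ applied to $P^0$ gives $(d_0,d_1)=K(2q_0,q_1)+O(1)$. For $s\leq2/3$, this kernel has $\min\{d_1,d_s\}\leq d_{2/3}\leq2K/3+O(1)$. Hence $E_0\leq2K/3+O(1)$.

### B. Proof of Theorem 6

It suffices to take $M=3$. Further hypotheses that always emit their own new symbols are recognized from one sample and change neither exponent. Let $\mathcal A=\mathbb Z_5\times\mathbb Z_2\times\mathbb Z_2$, with actions $(i,u,v)$ and kernels as in Table II.

**TABLE II.** Law of $y$ under action $(i,u,v)$.

| $i$ | $\theta=0$ | $\theta=1$ | $\theta=2$ |
|---|---|---|---|
| 0 | $u:1-\epsilon^{12}$, $\ u+1:\epsilon^{12}$ | $u:\epsilon^{228}$, $\ u+1:1-\epsilon^{228}$ | as for $\theta=1$ |
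| 1 | $*:1$ | $0:1-\epsilon^6$ | $*:1$ |
| 2 | $*:1$ | $*:1$ | $0:1-\epsilon^6$ |
| 3 | $v:1/3$, $\ v+1:1/6$ | $v:\epsilon^{18}$, $\ v+1:\epsilon^6$ | $v:\epsilon^6$, $\ v+1:\epsilon^6$ |
| 4 | $v:1/3$, $\ v+1:1/6$ | $v:\epsilon^6$, $\ v+1:\epsilon^6$ | $v:\epsilon^6$, $\ v+1:\epsilon^{18}$ |

Here $\mathcal N_0=\mathcal N_1\cap\mathcal N_2$, so a kernel outside $\mathcal N_0$ makes at least two of the $d_\theta$ infinite. If such a kernel lies in $\mathcal L_\theta$, it makes $d_{\theta'}$ infinite for both $\theta'\neq\theta$. Thus $\Phi=\infty$ unless Nature stays in $\mathcal N_0$, which we now assume. Since $\mathcal L_1$ and $\mathcal L_2$ are disjoint from $\mathcal N_0$, we then have $F\subseteq\{0\}$.

Up to a bounded entropy term, each divergence is the expectation of $-\log P^\theta$. For a single command, $(d_0,d_1,d_2)$ therefore equals $K$ times the following vector, up to $O(1)$:

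$$\begin{aligned}&i=0:\ (12\rho,\ 228(1-\rho),\ 228(1-\rho)),\\&i=1:\ (0,6,0),\qquad\qquad i=2:\ (0,0,6),\\&i=3:\ (0,\ 7-2p,\ 3),\qquad i=4:\ (0,\ 3,\ 5+2p).\end{aligned}\tag{18}$$

In the first line, $\rho$ is the probability that Nature's kernel outputs $u+1$. The last line applies to kernels in $\mathcal L_0$, with $p$ the probability of flipping $v$. Below, we work in units of $K$ and omit the $O(1)$ terms until the end.

*Memoryless adversary.* Let $k$ be a multiple of 3. Suppose that $V_1\notin\mathcal L_0$, or that $V_1\in\mathcal L_0$ has $p\leq1/2$. The remaining case is symmetric, with $i=4$ in place of $i=3$ and the indices 1 and 2 exchanged.

In each of the first $2k/3$ rounds, the decision maker uses $i=3$ if $F(V^j)=\{0\}$, and $i=1$ otherwise. This ensures $z_1\geq4$. The last $k/3$ rounds depend on $F$.

- If $F$ is still $\{0\}$, the first rounds have contributed 2 to $z_2$. Using $i=2$ from then on gives $z_2\geq4$, so $\Phi\geq4$.
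- If $F$ is empty, it uses $i=0$ from then on. With $\bar\rho$ the average of $\rho$ over these rounds, $\max(z_0,z_2)\geq\max\{4\bar\rho,76(1-\bar\rho)\}\geq3.8$, so $\Phi\geq3.8$.

By Theorem 2,

$$\gamma^{\rm cl}_{\rm m}\geq3.8K-O(1).\tag{19}$$

*Causal adversary.* For $p\in\{0,1\}$, let $V^{(p)}\in\mathcal L_0$ be $P^0$ shifted by $(0,1,p)$. Its payoffs are given by (18) with $\rho=1$, since $K\epsilon^{12}$ is bounded. Let $R$ output $u+1$ when $i=0$ and $*$ otherwise. It has the same payoffs for $i\leq2$, and zero payoffs for $i=3,4$.

Let $z_\theta$ now denote running sums of these payoffs, divided by $k$. With the same normalization, let $\alpha$ and $\beta$ be the total mass placed so far on $i=0$ and on $i\in\{1,2\}$. Let $\tau$ be the mass placed on $i\in\{3,4\}$ in rounds where Nature did not play $R$.

While $\tau<3/8$, Nature plays $V^{(1)}$ if $z_1\geq z_2$, and $V^{(0)}$ otherwise. Once $\tau\geq3/8$, it plays $R$. At all times, $\alpha+\beta+\tau\leq1$, $\tau\leq3/8+1/k$, and

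$$z_0=12\alpha,\qquad z_1+z_2\leq6\beta+10\tau,\qquad\max(z_1,z_2)\leq6\beta+5\tau+\frac2k.\tag{20}$$

The first two relations follow directly from (18). The third follows by induction. In each round, the coordinate that is ahead (coordinate 1 in a tie) grows by no more than $6\beta+5\tau$ does. The other coordinate starts the round at most $6\beta+5\tau$ by the second relation, and it outgrows that quantity by at most $2/k$.

At the end, (20) gives

$$\min(z_1,z_2)\leq3\beta+5\tau\leq3+2\tau\leq\frac{15}4+\frac2k.$$

If $R$ was never played, then $0\in F$, and this bounds $\Phi$. Otherwise $\tau\geq3/8$, and

$$\frac13z_0+\frac23\max(z_1,z_2)\leq4-\frac23\tau+\frac4{3k}\leq\frac{15}4+\frac2k.$$

In that case a second coordinate is also at most $15/4+2/k$, which again bounds $\Phi$. By Theorem 2,

$$\gamma^{\rm cl}_{\rm c}\leq3.75K+O(1).$$

Comparing with (19) for large $K$ proves Theorem 6. ∎

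## VII. Conclusion

For finite alphabets and privately randomized policies, we have determined the optimal fixed-horizon exponent under corrupted commands for open- and closed-loop control, against memoryless and causal adversaries. Corruption can make feedback useful even for two hypotheses, where the gain is at most a sharp factor of 3. An adversary benefits from the past only against closed-loop control with at least three hypotheses. For $M\geq3$, our closed-loop characterization is a limit rather than a single-letter formula, and we do not provide an efficient way to evaluate it. The trade-off that arises when $P^n_{E,-1}$ must also decay at a prescribed exponential rate is not addressed here.

## Appendix A: Proof of (9)–(11)

Fix $a$ such that $P^0(\cdot|a)$ and $P^1(\cdot|a)$ have a nonempty common support. For a distribution $\nu$ on that support, write $D_\theta(\nu)\triangleq D(\nu\|P^\theta(\cdot|a))$. Let $\nu_s$ be proportional to $P^0(\cdot|a)^{1-s}P^1(\cdot|a)^s$ on the same support. Then

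$$(1-s)D_0(\nu)+sD_1(\nu)=c_a(s)+D(\nu\|\nu_s).\tag{21}$$

This proves (9). If $\ell\geq c$, every command has a nonempty common support, and the minimax theorem together with (21) gives

$$\min_\nu\max\{D_0(\nu)-\ell(0),\ D_1(\nu)-\ell(1)\}=\max_s\,[c_a(s)-\ell(s)]\leq0.$$

Taking a minimizer as row $a$ of $R$ proves (10).

For (11), note that

$$\inf_V\Phi(Q,V)=\min_{\theta\neq\theta'}\min\Big\{\inf_V\max(d_\theta,d_{\theta'}),\ \inf_{V\in\mathcal L_\theta}d_{\theta'}\Big\}.$$

Suppose that $Q$ has full support, so that $d_\theta=D(V\|P^\theta|Q)$. By (21) and the minimax theorem on $\mathcal N_\theta\cap\mathcal N_{\theta'}$, the first infimum equals $C(P^\theta\|P^{\theta'}|Q)$. Both are infinite if that intersection is empty. The objectives in (3) and (11) thus agree at $Q$.

Mixing an arbitrary $Q$ with the uniform distribution, the latter with weight $\eta$, retains at least a fraction $1-\eta$ of either objective. The two suprema therefore agree.

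## Appendix B: Proof of (12)

Each $d_\theta$ is lower semicontinuous, and each set $\{V^k:\theta\in F_\delta(V^k)\}$ is closed. Hence $\Phi_\delta$ is lower semicontinuous. Since the sets $\mathcal S_\theta^k$ are closed, $\Phi_\delta\uparrow\Phi$ pointwise as $\delta\downarrow0$.

Suppose that lower semicontinuous functions $f_\delta(x,w)$ on a product of compact sets increase to $f$. Both $\sup_xf_\delta$ and $\inf_xf_\delta$ are lower semicontinuous in $w$, and clearly $\sup_xf_\delta\uparrow\sup_xf$. If $\inf_xf_\delta(x,w)\leq h$ for every $\delta$, then the compact sets $\{x:f_\delta(x,w)\leq h\}$ are nonempty and nested. A common point has $f(x,w)\leq h$. Hence $\inf_xf_\delta\uparrow\inf_xf$ as well. Applying these facts to the $2k$ optimizations, from the innermost outward, proves (12).

## Appendix C: Proof of the Bounds in Corollary 5

The lower bound follows from Theorem 4. For the upper bound, let $S_\theta\triangleq\inf_{V\in\mathcal L_\theta}\max_Qd_{1-\theta}(Q,V)$. Since $\hat c\leq\max c$ and $G_\theta\leq S_\theta$, Theorem 3 gives

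$$\gamma^{\rm cl}\leq\mu\triangleq\min\{\max c,\ S_0,\ S_1\}.$$

By the minimax theorem on $\mathcal L_\theta\cap\mathcal N_{1-\theta}$, some $Q^{(\theta)}$ has $d_{1-\theta}(Q^{(\theta)},V)\geq S_\theta$ for all $V\in\mathcal L_\theta$. Any $Q^{(\theta)}$ will do if that intersection is empty. By (9), some command $a$ has $\max_\theta d_\theta(\mathbf 1_a,V)\geq\max c$ for all $V$.

Divergences are nonnegative, so $Q=\frac13(\mathbf 1_a+Q^{(0)}+Q^{(1)})$ satisfies $\Phi(Q,V)\geq\mu/3$ for every $V$. By (11), $\gamma^*\geq\mu/3\geq\gamma^{\rm cl}/3$.

## References

[1] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, no. 3, pp. 755–770, 1959.

[3] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2451–2464, 2013.

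[4] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3807–3820, 2009.

[5] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," in *Proc. NeurIPS*, 2022, arXiv:2206.04646.

[6] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014, 2025.

[7] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, pp. 5037–5054, 2020.

[8] E. Modak, N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Hypothesis testing for adversarial channels: Chernoff-Stein exponents," arXiv:2304.14166, 2023.

[9] B. Bergh, N. Datta, and R. Salzmann, "Composite classical and quantum channel discrimination," arXiv:2303.02016, 2023.

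[10] M.-C. Chang, S.-Y. Wang, and M. R. Bloch, "Controlled sensing with corrupted commands," in *Proc. 58th Annual Allerton Conference on Communication, Control, and Computing*, 2022.

[11] O. Kosut and J. Kliewer, "Authentication capacity of adversarial channels," in *Proc. IEEE Information Theory Workshop*, 2018.

[12] M. Bakshi, V. M. Prabhakaran, B. K. Dey, and O. Kosut, "Authentication over arbitrarily varying channels with causal adversaries," arXiv:2608.28939, 2026.

[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, no. 1, pp. 1–8, 1956.

[14] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[15] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, no. 1, pp. 171–176, 1958.
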